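# The Limits of Estimation of Conditional Quantiles Using Neural Networks under Strong Mixing in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a conditional quantile from $n$ observations of a stationary process with $\alpha(k)\le\bar a\exp(-\bar bk^{\alpha_0})$, $0<\alpha_0<1$. The response is bounded, its conditional density is bounded above and below, and the number of covariates may grow with $n$. For a sieve of entropy $H\le cn^{\alpha_0}$, the i.i.d. resolvability bound can be attained up to a logarithmic factor. The order of this limit is exact: on a family of single hidden layer networks whose entropy, width and input dimension are $O(n^{\alpha_0})$, every estimator has maximal risk bounded away from zero. For the same family and covariate law, conditional quantiles can be estimated consistently under β-mixing of the same rate, and so can conditional means under α-mixing. On Barron's class, the best exponent of the mean square rate that is uniform over dimensions $d\le n$ lies between $\min(\alpha_0,1/2)$ and $\min(2\alpha_0,1/2)$.

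**Keywords:** Conditional quantiles, strong mixing, neural networks, index of resolvability, minimax lower bound.

**AMS Subject Classification:** 62G20, 62G08, 60G10.

## § 1. Introduction

White (1992) proved that single hidden layer networks estimate conditional quantiles consistently, and Chen and White (1999) obtained rates for β-mixing data. Following Barron (1994), Zhang (2004) bounded the mean square error by an index of resolvability: the approximation error plus $H/a_n$, where $H$ is the entropy of the networks and $a_n$ is an effective sample size. The resulting rates agree with those for regression. Later work with deep networks finds the same agreement, for independent data (Madrid Padilla, Tansey and Chen (2020)) and under exponential β-mixing (C. Brown (2024)).

One theorem of Zhang (2004) differs from the others. When $\alpha(k)\le\bar a\exp(-\bar bk^{\alpha_0})$, it has $a_n=n^{2\alpha_0/(1+2\alpha_0)}$ up to logarithms, and it allows only $O(n^{\alpha_0/(1+2\alpha_0)})$ hidden units. No such restriction appears under β-mixing.

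Other upper bounds for this mixing rate also lose their force for large sieves. Modha and Masry (1996) and Steinwart and Christmann (2009) have $a_n=n^{\alpha_0/(1+\alpha_0)}$. For $\alpha_0<1$, the inequality of Merlevède, Peligrad and Rio (2011) with a union bound leaves a term $H^{1/\alpha_0}/n$. Under β-mixing, in contrast, large classes can keep their i.i.d. rates even when mixing is slow (Deb and Mukherjee (2024)). The impossibility theorems of Nobel (1999) concern general ergodic processes.

We show that, for $\alpha_0<1$, a restriction on the size of the sieve is necessary in any bound that is uniform in the dimension, whatever the estimator. The critical entropy has exact order $n^{\alpha_0}$. Beyond it, the agreement between quantiles and regression can also fail, even for conditional densities arbitrarily close to uniform. Our examples have $O(n^{\alpha_0})$ covariates, so they do not contradict Zhang's theorems, in which the dimension is fixed.

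The main tool is a new stationary sequence of uniform binary vectors. It mixes at the prescribed rate, yet $n$ consecutive terms have expected rank $O(n^{\alpha_0})$ modulo 2.

Section 2 fixes the notation. Section 3 proves the upper bound and constructs the example. Section 4 treats Barron's class.

## § 2. Notations and Assumptions

For a strictly stationary process $Z$, let $\alpha_Z(k)$, $\beta_Z(k)$ and $\rho_Z(k)$ be the strong mixing, absolute regularity and maximal correlation coefficients between $\sigma(Z_s,s\le0)$ and $\sigma(Z_s,s\ge k)$. Recall that $\alpha_Z\le\min(\beta_Z,\rho_Z)$.

Fix $\xi,\alpha_0\in(0,1)$, $\bar a,\bar b,C_0>0$ and $0<M_1<1<M_2<\infty$. Let $Z_t=(X_t,Y_t)$ be strictly stationary. We use

condition-(c): $\alpha_Z(k)\le\bar a\exp(-\bar bk^{\alpha_0})$, $k\ge1$;

condition-(c′): $\beta_Z(k)\le\bar a\exp(-\bar bk^{\alpha_0})$, $k\ge1$.

The first keeps its name from Zhang (2004). Let $\mu$ be the law of $X_t$, let $F(\cdot|x)$ be the conditional distribution function of $Y_t$, and let $F(\theta_0(x)|x)=\xi$. Put $r(g,g')=\int(g-g')^2d\mu$. The hypotheses are as follows.

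**H1:** $|Y_t|\le1/2$.

**H2:** $X_t\in[-1,1]^d$.

**H3:** $M_1\le\{F(y|x)-\xi\}/\{y-\theta_0(x)\}\le M_2$ for $\mu$-almost every $x$ and all $y\ne\theta_0(x)$ in $[-1/2,1/2]$.

**H4:** $\theta_0(x)=\int e^{i\langle\omega,x\rangle}\nu(d\omega)$ for a finite complex measure $\nu$ with $\int|\omega|_1\,d|\nu|\le C_0$.

H3 holds if the conditional density lies in $[M_1,M_2]$. Let $L(Z_t,g)=(Y_t-g(X_t))(\xi-1_{\{Y_t<g(X_t)\}})$. This loss is 1-Lipschitz in $g(X_t)$. The conditional mean of $L(Z_t,g)-L(Z_t,\theta_0)$ is $\int_{\theta_0(x)}^{g(x)}(F(y|x)-\xi)\,dy$. Hence, for $|g|\le1/2$,

$$\tfrac12M_1r(g,\theta_0)\le\mathsf E\{L(Z_t,g)-L(Z_t,\theta_0)\}\le\tfrac12M_2r(g,\theta_0).\tag{1}$$

A *sieve* is a finite set $G$ of measurable functions into $[-1/2,1/2]$, such as a net of clipped networks. For $n\ge3$ define

$$H=\log(n|G|),\qquad a_n=\frac n{(\log n)^{1/\alpha_0}},\qquad R_n=\min_{g\in G}r(g,\theta_0)+\frac H{a_n}.$$

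We now define the family used in the example. Fix $\varepsilon\in(0,1/8]$ with $[1-2\varepsilon,1+2\varepsilon]\subset[M_1,M_2]$, and put

$$y_0=\xi-\tfrac12,\qquad\zeta=\min(\xi,1-\xi),\qquad h=\frac{\varepsilon\zeta}{2(1-\varepsilon^2)}.$$

Let $d=2p$, and let $\mu_p$ be the uniform law on $\{0,1\}^p\times\{e_1,\dots,e_p\}$, where the $e_i$ are the unit vectors. For $w\in\{0,1\}^p$ set

$$\chi_w(x)=(-1)^{\langle w,x\rangle},\qquad\ell_w(z)=\sum_{i=1}^p(-1)^{w_i}z_i,\qquad\theta_w(x,z)=y_0+h\{\chi_w(x)+\varepsilon\ell_w(z)\},\tag{2}$$

and let $\Theta_p=\{\theta_w\}$.

These functions are networks for every sigmoid satisfying Zhang's tail condition $|\phi(u)-\mathrm{sgn}(u)|\le v_2|u|^{-v_3}$. Indeed, the linear map

$$(c_0,\dots,c_p)\mapsto\Big(c_0+\sum_{k=1}^pc_k\,\mathrm{sgn}(s-k+\tfrac12)\Big)_{s=0,\dots,p}$$

has an inverse of $\ell_\infty$-norm at most 1. It therefore stays invertible when sgn is replaced by $\phi(\tau\,\cdot)$ with $pv_2(2/\tau)^{v_3}\le1/2$. So $\chi_w$ needs $p$ hidden units, and $\ell_w\in\{-1,1\}$ needs one more. Thus $\theta_w$ agrees on the support of $\mu_p$ with a clipped network having $p+1$ hidden units and weights polynomial in $p$. We do not bound the sum of the outer weights by a constant.

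Below, $c$ and $C$ are positive constants depending only on the quantities fixed in this section. They never depend on $n,d,p,\mu$ or $G$.

## § 3. Fundamental Theorems

The first theorem raises the effective sample size to $n$, up to a logarithm, within a range of entropies. The second shows that this range cannot be extended by more than a constant factor. The third shows that the example presents no difficulty for regression.

**Theorem 3.1** Suppose H1, H2 and H3 hold, and either

(1) condition-(c) holds and $H\le cn^{\alpha_0}$, or

(2) condition-(c′) holds, with $H$ arbitrary.

Then an estimator $\widehat\theta_n\in G$, which does not use $\mu$, satisfies $\mathsf Er(\widehat\theta_n,\theta_0)\le CR_n$.

**Theorem 3.2** There is a constant $C_1$, depending only on $\alpha_0,\bar a,\bar b$, with the following property. If $p\ge C_1n^{\alpha_0}$, there are strictly stationary processes $Z^w$, $w\in\{0,1\}^p$, such that

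i) $Z^w$ satisfies H1, H2, H3 and condition-(c), and even $\rho_{Z^w}(k)\le\bar a\exp(-\bar bk^{\alpha_0})$;

ii) $X_t$ has law $\mu_p$, the conditional density of $Y_t$ lies in $[1-2\varepsilon,1+2\varepsilon]$ on $[-1/2,1/2]$, and its conditional $\xi$th quantile is $\theta_w$;

iii) every estimator based on $Z_1,\dots,Z_n$ satisfies

$$\max_w\mathsf E_wr(\widehat\theta_n,\theta_w)\ge h^2/8.$$

**Theorem 3.3** Let $p=\lceil C_1n^{\alpha_0}\rceil$ and $\gamma=\min(\alpha_0,1-\alpha_0)/2$. For large $n$ there is an estimator $\widetilde\theta_n$ such that

$$\mathsf Er(\widetilde\theta_n,\theta_w)\le p\exp(-n^\gamma/4)$$

for every $w$ and every stationary process satisfying H1 and condition-(c) with $X_t\sim\mu_p$ and $\mathsf E(Y_t|X_t)=\theta_w(X_t)$.

Take $p=\lceil C_1n^{\alpha_0}\rceil$ and $G=\Theta_p$. Then $R_n=O(n^{\alpha_0-1}(\log n)^{1/\alpha_0})$. By Theorem 3.1, this bounds the risk under condition-(c′). By Theorem 3.2, the minimax risk under condition-(c) does not even tend to zero. The source of this failure is the following process, where $\mathbb F_2$ is the field with two elements.

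**Theorem 3.4** For every $p$ there is a strictly stationary sequence $(V_t)$ of uniformly distributed vectors in $\mathbb F_2^p$ such that, for all $k,n\ge1$,

$$\rho_V(k)\le\bar a\exp(-\bar bk^{\alpha_0}),\qquad\mathsf E\,\mathrm{rank}(V_1,\dots,V_n)\le\tfrac12C_1n^{\alpha_0}.$$

We begin with the upper bounds. They combine the Cantor-type blocking of Merlevède, Peligrad and Rio (2011) with the median-of-means estimator of Lecué and Lerasle (2020).

**Lemma 3.1** Let $N$ be a power of two. Suppose condition-(c) holds and $N\le cn^{\alpha_0}$, or condition-(c′) holds and $N\le ca_n$. One can choose $N$ disjoint blocks in $\{1,\dots,n\}$ with the following property. Let $\mathrm{Med}(f)$ be the median of the block averages of $f(Z_t)$, with the midpoint convention. For every finite family $\mathcal F$ of functions bounded by 1,

$$|\mathrm{Med}(f)-\mathsf Ef|\le C\{(\mathsf Ef^2+1/n)N/a_n\}^{1/2}\quad\text{for all }f\in\mathcal F,\tag{3}$$

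except on an event of probability at most $|\mathcal F|e^{-N/2}$. Under condition-(c′), $1/n$ is added to this probability.

**Proof** Use blocks of $\lfloor n/(2N)\rfloor$ consecutive indices. Choose $q\le C(\log n)^{1/\alpha_0}$ with $\sum_{k\ge q}\bar a\exp(-\bar bk^{\alpha_0})\le n^{-2}$. Since

$$|\mathsf{Cov}(f(Z_0),f(Z_k))|\le\min(\mathsf Ef^2,4\alpha_Z(k)),$$

a block average has variance at most $C(\mathsf Ef^2+1/n)N/a_n$. Call a block *bad* for $f$ if its average violates the bound in (3). By Chebyshev's inequality, we can choose $C$ so that this has probability at most $e^{-4}$.

Under condition-(c), arrange the blocks recursively. A group of order 0 is one block. A group of order $j$ consists of two groups of order $j-1$ separated by $g_j=\lceil C2^{j/\alpha_0}\rceil$ unused indices, where $C$ is chosen so that $\alpha_Z(g_j)\le\exp(-4\cdot2^j)$. Because $\alpha_0<1$, the gaps in a group of $N=2^J$ blocks have total length

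$$\sum_{j=1}^J2^{J-j}g_j\le CN^{1/\alpha_0}\le n/2.$$

Let $\varphi_j$ be the expectation of $e^{4D}$, where $D$ counts the bad blocks in a group of order $j$. The two halves of the group contribute factors in $[0,\exp(4\cdot2^{j-1})]$. Their covariance is at most $\alpha_Z(g_j)\exp(4\cdot2^j)\le1$. Thus

$$\varphi_j+1\le\varphi_{j-1}^2+2\le(\varphi_{j-1}+1)^2.$$

As $\varphi_0\le2$, we get $\varphi_J\le3^N$. The probability of at least $N/2$ bad blocks is therefore at most $3^Ne^{-2N}\le e^{-N/2}$. A union bound gives (3).

Under condition-(c′), take all gaps equal to $q$. The blocks are then within $N\beta_Z(q)\le1/n$ of independent blocks in total variation (Yu (1994)), and for independent blocks $\varphi_J\le2^N$. #

**Proof of Theorem 3.1** Take a power of two with $2H\le N<4H$. In case (2) the assertion is trivial if $N>ca_n$, so we may apply Lemma 3.1 in both cases. Define

$$\widehat\theta_n=\arg\min_{g\in G}\max_{g'\in G}\mathrm{Med}\{L(\cdot,g)-L(\cdot,g')\}.$$

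Let $g^*$ minimize $r(\cdot,\theta_0)$ on $G$, and put $f_g=L(\cdot,g)-L(\cdot,g^*)$. Then $\mathsf Ef_g^2\le2r(g,\theta_0)+2r(g^*,\theta_0)$. The right side of (3) is at most $(M_1/8)\mathsf Ef_g^2+CH/a_n$. Together with (1), this gives, with probability at least $1-2/n$,

$$\mathrm{Med}(f_g)\ge\tfrac14M_1r(g,\theta_0)-CR_n\quad\text{for all }g\in G.\tag{4}$$

Since $\mathrm{Med}(-f)=-\mathrm{Med}(f)$, the criterion at $g^*$ is at most $CR_n$. Hence $\mathrm{Med}(f_{\widehat\theta_n})\le CR_n$, and (4) gives $r(\widehat\theta_n,\theta_0)\le CR_n$. On the exceptional event the loss is at most 1. #

**Proof of Theorem 3.3** Let $f_i(x,z,y)=(y-y_0)z_i$, $i\le p$. Then $|f_i|\le1$, $\mathsf Ef_i^2\le1/p$ and

$$\mathsf Ef_i=\frac hp\{1_{\{w=0\}}+\varepsilon(-1)^{w_i}\}.$$

This has sign $(-1)^{w_i}$ and modulus at least $h\varepsilon/p$. Apply Lemma 3.1 with $n^\gamma/2<N\le n^\gamma$. Since $pN/a_n\to0$, the right side of (3) is $o(1/p)$. The signs of the $\mathrm{Med}(f_i)$ therefore recover $w$, except with probability at most $pe^{-N/2}$. #

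We next deduce Theorem 3.2 from Theorem 3.4. Parities are the standard hard family for statistical queries (Kearns (1998)). The use of an unknown noise level to cancel correlations is also familiar in that literature; see Diakonikolas and Kane (2022). Here the obstruction is a lack of information, and it applies to all estimators.

**Lemma 3.2** Let $V$ be as in Theorem 3.4, with $p\ge C_1n^{\alpha_0}$. Suppose $Z_t^w=\Psi(V_t,\chi_w(V_t),\epsilon_t)$, where $\Psi$ does not depend on $w$ and the $\epsilon_t$ are i.i.d. and independent of $V$. Then $Z^w$ is strictly stationary and $\rho_{Z^w}\le\rho_V$. If functions $\vartheta_w$ satisfy $r(\vartheta_w,\vartheta_{w'})\ge\Delta$ for $w\ne w'$, then every estimator satisfies $\max_w\mathsf E_wr(\widehat\theta_n,\vartheta_w)\ge\Delta/8$.

**Proof** Averaging functions of the past and of the future over the $\epsilon_t$ preserves their covariance and does not increase their variances. This proves the first assertion.

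By Markov's inequality, with probability at least $1/2$ some $w^\circ\ne0$ is orthogonal to $V_1,\dots,V_n$ in $\mathbb F_2^p$. On this event the samples built from $w$ and $w\oplus w^\circ$ coincide for every $w$. Their two losses add up to at least $\Delta/2$, so the loss averaged over $w$ is at least $\Delta/4$. #

**Proof of Theorem 3.2** Consider the intervals

$$I_-=y_0+[-\zeta,-\zeta/2),\qquad I_0=y_0+[-\zeta/2,\zeta/2],\qquad I_+=y_0+(\zeta/2,\zeta].$$

Put $s_1=1_{I_+}-1_{I_-}$ and $s_2=1_{I_0}-1_{I_-}-1_{I_+}$. Both are supported in $[-1/2,1/2]$ and have integral zero.

At each time, independently, draw a uniform index $i\le p$ and toss a fair coin.

- On heads, put $X_t=(V_t,e_i)$ and draw $Y_t$ from the density $1+2\varepsilon\chi_w(V_t)s_1$ on $[-1/2,1/2]$.
- On tails, put $X_t=(V_t\oplus e_i,e_i)$ and draw $Y_t$ from the density $1-2\varepsilon\chi_w(V_t)s_2$.

This process has the form required in Lemma 3.2. In either case $X_t\sim\mu_p$, so the coin is independent of $X_t$. On tails, $X_t=(x,z)$ implies $\chi_w(V_t)=\chi_w(x)\ell_w(z)$. The conditional density of $Y_t$ is therefore

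$$1+\varepsilon\chi_w(x)s_1(y)-\varepsilon\chi_w(x)\ell_w(z)s_2(y)\in[1-2\varepsilon,1+2\varepsilon].$$

For $|u|\le\zeta/2$ it gives

$$F(y_0+u|x,z)=\xi+(1-\varepsilon\chi_w\ell_w)u-\varepsilon\zeta\chi_w/2.$$

This equals $\xi$ at

$$u=\frac{\varepsilon\zeta\chi_w}{2(1-\varepsilon\chi_w\ell_w)}=h(\chi_w+\varepsilon\ell_w),$$

which lies in $(-\zeta/2,\zeta/2)$. So the conditional quantile is $\theta_w$.

For $w\ne w'$, the parities differ with probability $1/2$. Hence $r(\theta_w,\theta_{w'})\ge\frac12h^2(2-2\varepsilon)^2\ge h^2$, and Lemma 3.2 completes the proof. #

It remains to construct $V$. We use a linear version of the move-to-front stack of Mattson et al. (1970), with i.i.d. access depths. Move-to-front chains on flags over a finite field were studied by K. S. Brown (2000). What we need here is a bound on the correlation between the whole past and the whole future of the output, uniformly in $p$.

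Put $\kappa=1/\alpha_0-1$, let $B\ge\max(1,50\kappa)$, and let $K$ be a positive integer variable with

$$\pi_b:=\mathsf P(K\ge b)=\Big(1+\frac{b-1}B\Big)^{-\kappa}.$$

Then

$$\mathsf P(K=b)\le(\kappa/B)\pi_b\le\pi_b/50.\tag{5}$$

A *stack* is an infinite column $S=(S_1,S_2,\dots)^{\mathsf T}$ of elements of $\mathbb F_2^p$. Let $\mathcal U$ be the group of infinite lower triangular matrices over $\mathbb F_2$ with unit diagonal. Under its Haar measure, the entries below the diagonal are independent fair bits. Let $\Pi_k$ move entry $k$ to the front:

$$\Pi_kS=(S_k,S_1,\dots,S_{k-1},S_{k+1},\dots)^{\mathsf T}.$$

Take independent copies $K_t$ of $K$ and independent Haar matrices $U_t$, and define

$$S(t)=\Pi_{K_t}U_tS(t-1),\qquad V_t=S_1(t).\tag{6}$$

Every map $\Pi_kU$ preserves the law under which the entries of $S$ are i.i.d. uniform. We take the two-sided stationary Markov chain with this marginal law.

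Let $E$ be the space of finitely supported row vectors over $\mathbb F_2$. The *depth* $|v|$ of $v\ne0$ is its last nonzero position. There are $2^{b-1}$ vectors of depth $b$. If $U$ is Haar, then $vU$ is uniform among the vectors of depth $|v|$.

Finally, put $\eta_0=0$ and $\eta_t=\eta_{t-1}+1_{\{K_t>\eta_{t-1}\}}$ for $t\ge1$.

**Lemma 3.3** We have $\mathrm{rank}(V_1,\dots,V_n)\le\eta_n$. Moreover, $(V_t)_{t\ge1}$ is a function of $(UMS(0),\mathcal N)$, where $U$, $M$ and $\mathcal N$ are independent of each other and of the chain up to time 0, and

i) $U$ is Haar, and the law of the matrix $M$ is invariant under right multiplication by $\mathcal U$;

ii) the rows of $M$ belong to $E$ and have distinct depths $\sigma_j\ge J_j$, where the $J_j$ are independent and $\mathsf P(J_j>i)=\pi_{j+i}/\pi_j$.

**Proof** Call the first $\eta_t$ entries of $S(t)$ its *head* and the others its *tail*. Let $\tau_j$ be the time at which $\eta_t$ reaches $j$; it is finite almost surely. Put $W_j=V_{\tau_j}$. Split $U_t$ after row and column $\eta_{t-1}$ into a head block, a tail block and a lower left block. Given all the $K_t$, these blocks are independent and uniform.

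Let $\mathcal N$ consist of all the head blocks and all the variables $\min(K_t,\eta_{t-1}+1)$, $t\ge1$. In one step, the head is multiplied by the head block. It is then permuted if $K_t\le\eta_{t-1}$, and otherwise the next $W_j$ is placed in front of it. So the head at time $t$ is an invertible linear transform of $(W_1,\dots,W_{\eta_t})$, and this transform is determined by $\mathcal N$. This proves the rank bound and shows that $(V_t)_{t\ge1}$ is a function of $(W,\mathcal N)$.

Given $\mathcal N$, the variables $J_j=K_{\tau_j}-j+1$ are independent with the stated laws. Define an auxiliary list of vectors in $E$, starting with $e_1,e_2,\dots$. At each time, multiply it by the tail block. At time $\tau_j$, also remove its $J_j$th entry, and call that entry $m_j$. Let $M$ have rows $m_j$.

The product of the tail blocks between two removals is Haar, whatever the number of factors. Hence $M$ is independent of $\mathcal N$. The first operation is multiplication by the full matrix $U_1$, which gives the right invariance. Depths in the list are strictly increasing and are unchanged by the multiplications. Thus $\sigma_j=|m_j|$ is the $J_j$th smallest positive integer outside $\{\sigma_1,\dots,\sigma_{j-1}\}$. This proves ii).

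Identify each entry of $S(t)$ with its vector of coefficients with respect to $S(0)$. By induction, the head is a basis of $\mathrm{span}(m_1,\dots,m_{\eta_t})$, and the tail agrees with the auxiliary list modulo this span. So $W_j-m_j$ belongs to $\mathrm{span}(m_1,\dots,m_{j-1})$.

One summand of $W_j-m_j$ is row $J_j$ of the lower left block of $U_{\tau_j}$, applied to the head. Consequently $W_j-m_j$ is uniform on that span, given all the $K_t$, all the head and tail blocks, and the earlier lower left blocks. This means that $W=UMS(0)$, with $U$ Haar and independent of $(M,\mathcal N)$. #

For $v$ uniform of depth $b$, and independent of $M$ and $K$, define

$$A_0(b,a)=2^{(b-a)/2}\,\mathsf P(|vM|=a),\qquad A(b,a)=2^{(b-a)/2}\,\mathsf P(|v\Pi_K|=a).$$

**Lemma 3.4** For all $p$ and $k\ge1$,

$$\rho_V(k)\le\sum_{a,b\ge1}(A_0A^{k-1})(b,a).$$

**Proof** Write $S=S(1-k)$. Then $W=\Gamma S$, where $\Gamma$ is the product of $UM$ and $k-1$ independent factors distributed as $\Pi_{K_1}U_1$. The matrix $\Gamma$, the variable $\mathcal N$ and the chain up to time $1-k$ are independent. The map $v\mapsto v\Gamma$ is injective on $E$.

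The characters of the group of stacks are indexed by $\mathbf v=(v^1,\dots,v^p)\in E^p$:

$$\psi_{\mathbf v}(S)=(-1)^{\sum_l(v^lS)_l},\qquad\psi_{\mathbf v}(\Gamma S)=\psi_{\mathbf v\Gamma}(S).$$

By injectivity, $W$ is uniform. In a covariance between future and past, we may average the function of the future over $\mathcal N$ and condition the function of the past on $S$. Neither operation increases the variance. Parseval's identity then gives

$$\rho_V(k)\le\sup_{f,g}\mathsf E\sum_{\mathbf v\ne0}f(\mathbf v)g(\mathbf v\Gamma),\tag{7}$$

where $f,g$ range over the nonnegative unit vectors of $\ell_2(E^p\setminus\{0\})$.

Say that $\mathbf v$ has class $(l,v)$ if its first nonzero component is $v^l=v$. Let $f_l(v)$ and $g_l(v)$ be the $\ell_2$-norms of $f$ and $g$ on this class. The matrix $\Gamma$ maps class $(l,v)$ injectively into class $(l,v\Gamma)$. By the Schwarz inequality, the sum in (7) is at most

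$$\sum_l\sum_{v\ne0}f_l(v)g_l(v\Gamma).$$

Also $\sum_l\|f_l\|_2\|g_l\|_2\le1$. It is therefore enough to treat $p=1$.

The first factor of $\Gamma$ makes $v$ uniform given its depth, and the same is true after $M$ and after each later factor. The depths thus form a Markov chain. If $P(b,a)$ is its overall transition probability, then

$$\mathsf P(v\Gamma=v')=2^{1-a}P(b,a)\qquad(|v|=b,\ |v'|=a).$$

Since $\sum_{|v|=b}f(v)\le2^{(b-1)/2}$, and likewise for $g$, the right side of (7) is at most $\sum_{a,b}2^{(b-a)/2}P(b,a)$. The powers of 2 telescope along the chain, so this is the stated sum. #

**Lemma 3.5** There is $c_0>0$, depending only on $\kappa$, such that

$$A_0(b,a)\le2e^{-c_0(a+b)}.\tag{8}$$

For fixed $a,b$, we have $A_0(b,a)\to0$ as $B\to\infty$. Moreover, the row sums of $A$ are at most 1, and for every integer $s\ge1$,

$$\sum_{a'}A^{k-1}(a,a')\le2^{(a-s)/4}+\exp\{-(k-1)\pi_s/5\}.\tag{9}$$

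**Proof** Let $D=\#\{j\le b:\sigma_j\le a\}$. The $\sigma_j$ are distinct, so $D\le\min(a,b)$ and $|vM|=\max\{\sigma_j:v_j=1\}$. At most $2^D-1$ vectors of depth $b$ therefore satisfy $|vM|\le a$, and

$$A_0(b,a)\le2\,\mathsf E\big[2^{D-(a+b)/2}1_{\{D\ge1\}}\big].$$

By (5), $\mathsf P(D\ge1)\le\sum_{j\le b}\mathsf P(J_j\le a)\le ab\kappa/B$. This gives the limit as $B\to\infty$.

If $a>2b$, the exponent $D-(a+b)/2$ is at most $-(a+b)/6$, which gives (8). If $a\le2b$, it is at most $-(b-D)/2$, and

$$b-D\ge\#\{j:b/2<j\le b,\ J_j>2b\}.$$

The right side counts successes in at least $b/2$ independent trials, each with probability

$$\pi_{j+2b}/\pi_j\ge\{j/(j+2b)\}^\kappa\ge5^{-\kappa}.$$

Hence $A_0(b,a)\le2(1-5^{-\kappa}/4)^{b/2}$. Since $b\ge(a+b)/3$, (8) follows.

Now let $v$ be uniform of depth $b$. If $K<b$, then $|v\Pi_K|=b$. If $K\ge b$, the new depth is $K$ when $v_1=1$ and $b-1$ when $v_1=0$. For $b\ge2$ the latter has probability $1/2$, and for $b=1$ it does not occur. With (5), every $\varphi\ge0$ therefore satisfies

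$$A\varphi(b)\le(1-\pi_b)\varphi(b)+\frac{\pi_b}{\sqrt2}\varphi(b-1)1_{\{b\ge2\}}+\frac{\pi_b}{50}\sum_{a\ge b}2^{(b-a)/2}\varphi(a).$$

Taking $\varphi=1$ shows that row $b$ has sum at most $1-\pi_b/5$. Taking $\varphi(b)=2^{b/4}$ gives $A\varphi\le\varphi$.

Thus $A$ is the kernel of a killed Markov chain, along which $2^{b/4}$, set to zero after killing, is a supermartingale. Starting from $a$, this chain ever exceeds $s$ with probability at most $2^{(a-s)/4}$. While it stays at or below $s$, it is killed at each step with probability at least $\pi_s/5$. The left side of (9) is its survival probability, so (9) follows. #

**Proof of Theorem 3.4** In the sum of Lemma 3.4, separate the intermediate depths $a\le s/2$ from those with $a>s/2$. Lemma 3.5 gives

$$\rho_V(k)\le C'\big(e^{-c's}+e^{-(k-1)\pi_s/5}\big),$$

with $C',c'$ depending only on $\kappa$. Take $s=\lceil\lambda k^{\alpha_0}\rceil$, where $\lambda=2\bar b/c'$. Since $\alpha_0\kappa=1-\alpha_0$, for $k\ge2$ we have

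$$(k-1)\pi_s/5\ge\frac{2^{-\kappa}}{10}\min\{k,(B/\lambda)^\kappa k^{\alpha_0}\}.$$

This is at least $2\bar bk^{\alpha_0}$ once $B$ and $k$ exceed fixed constants. Hence there are $B_0$ and $k_0$ such that the required mixing bound holds for all $B\ge B_0$ and $k\ge k_0$.

For $k<k_0$, use $\rho_V(k)\le\sum_{a,b}A_0(b,a)$. By Lemma 3.5 and dominated convergence, this tends to zero as $B\to\infty$. One value of $B$, depending only on $\alpha_0,\bar a,\bar b$, therefore works for all $k$ and $p$.

Finally, $\eta_n\le s+\#\{t\le n:K_t>s\}$ for every $s$. With $s=\lceil n^{\alpha_0}\rceil$, this yields

$$\mathsf E\eta_n\le s+nB^\kappa s^{-\kappa}\le(2+B^\kappa)n^{\alpha_0}.$$

By Lemma 3.3 we may take $C_1=2(2+B^\kappa)$. #

## § 4. Rates of Convergence

Under H4 and condition-(c), Zhang (2004) obtains the mean square rate $n^{-\alpha_0/(1+2\alpha_0)}$, up to logarithms, for fixed $d$. We examine how far the exponent can be raised when the bound must hold uniformly in the dimension. Define

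$$\mathcal R_n=\max_{d\le n}\ \inf_{\widehat\theta_n}\ \sup\ \mathsf Er(\widehat\theta_n,\theta_0),$$

where the supremum is over stationary processes satisfying H1–H4 and condition-(c). Define $\mathcal R_n'$ in the same way with condition-(c′).

**Theorem 4.1** For all large $n$,

i) $\ cn^{-\min(2\alpha_0,1/2)}\le\mathcal R_n\le C(\log n)^Cn^{-\min(\alpha_0,1/2)}$;

ii) $\ cn^{-1/2}\le\mathcal R_n'\le C(\log n)^Cn^{-1/2}$.

Thus the i.i.d. exponent $1/2$ is attainable uniformly in $d\le n$ when $\alpha_0\ge1/2$, and no estimator attains it when $\alpha_0<1/4$. For $\alpha_0<1/2$ the bounds in i) do not match, and we leave the exact exponent open.

The upper bounds use the following sieve, which consists of clipped polynomials. Its construction combines the sampling argument of Barron (1993) with the Poisson product estimator (see Beskos et al. (2006)).

**Lemma 4.1** For $0<\delta\le1/2$ there is a sieve $G$, not depending on $\mu$, such that, under H1, H2 and H4,

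$$\log|G|\le C\delta^{-2}\log(1/\delta)\log(2d),\qquad\min_{g\in G}r(g,\theta_0)\le C\delta^2\log(1/\delta).$$

**Proof** Let $\Lambda=\{0,\pm x_1,\dots,\pm x_d\}$. If $|\omega|_1\le R$, there is a random $\lambda\in\Lambda$ with mean $\langle\omega,x\rangle/R$. Take independent copies $\lambda_l$ and an independent Poisson variable $T$ of mean $R^2$. Then

$$Q(x)=\prod_{l=1}^T\{1+i\lambda_l(x)/R\}$$

satisfies $\mathsf EQ(x)=e^{i\langle\omega,x\rangle}$ and $\mathsf E|Q(x)|^2\le e$.

For each dyadic $R$ with $2\le R\le1/\delta$, the shell $R/2<|\omega|_1\le R$ has $|\nu|$-mass at most $2C_0/R$. Draw $\omega$ from the normalized restriction of $|\nu|$ to the shell. Every complex number of modulus at most $1/2$ is the mean of a variable $\varrho\in\{0,\pm1,\pm i\}$. Hence the contribution of the shell to $\theta_0$ has the form $(4C_0/R)\mathsf E(\varrho Q)$. Frequencies beyond the last shell contribute at most $2C_0\delta$ uniformly.

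For $|\omega|_1\le1$, use

$$e^{i\langle\omega,x\rangle}=1+i\langle\omega,x\rangle\int_0^1e^{it\langle\omega,x\rangle}dt.$$

Draw $\omega$ with weight $|\omega|_1\,d|\nu|$ and $t$ uniformly. This part of $\theta_0$ becomes a constant plus $4C_0\mathsf E(\varrho\lambda_0Q)$, with $\lambda_0\in\Lambda$ and $R=1$. The constant has modulus at most $C_0+1/2$.

Replace the expectation at level $R$ by an average of $\lceil(R\delta)^{-2}\rceil$ independent copies. Each level has pointwise variance at most $C\delta^2$ and uses at most $C\delta^{-2}$ symbols $\varrho,\lambda_l$ on average. There are at most $C\log(1/\delta)$ levels. By Markov's inequality, some realization has squared $L_2(\mu)$-error at most $C\delta^2\log(1/\delta)$ and uses at most $C\delta^{-2}\log(1/\delta)$ symbols.

Take its real part, round the constant to a multiple of $\delta$, and clip to $[-1/2,1/2]$. Let $G$ consist of all functions obtainable with this many symbols. The alphabet, including separators, has size $O(d)$, which gives the bound on $\log|G|$. #

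**Proof of Theorem 4.1** For the upper bound in i), apply Lemma 4.1 with $\delta^{-2}=n^{\min(\alpha_0,1/2)}(\log n)^{-3}$. Then $H=o(n^{\alpha_0})$, and Theorem 3.1(1) applies. For ii), take $\delta^{-2}=n^{1/2}$ and use Theorem 3.1(2).

For the lower bounds, let $s_1$ be as in the proof of Theorem 3.2. If $|u(x)|\le\varepsilon\zeta/2$, the conditional density

$$1+(2/\zeta)u(x)s_1(y)\tag{10}$$

satisfies H3 and has $\xi$th quantile $y_0+u(x)$.

First take $d=p=\lceil C_1n^{\alpha_0}\rceil$ and $X_t=V_t$. Draw the responses conditionally independently from (10), with $u=\delta\chi_w$ and $\delta=c/p$. On $\{0,1\}^p$ we have $\chi_w(x)=\cos(\pi\langle w,x\rangle)$. Thus H4 holds as soon as $\pi p\delta\le C_0$. Distinct quantile functions are at squared distance $2\delta^2$. Lemma 3.2 gives

$$\mathcal R_n\ge\delta^2/4\ge cn^{-2\alpha_0}.$$

The remaining bound is the usual one for i.i.d. data, which satisfy both mixing conditions. Let $X_t$ be uniform on $\{-1,1\}^d$ with $d=\lfloor n^{1/2}\rfloor$. In (10) take

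$$u(x)=\delta\sum_{j=1}^d\sigma_j\sin(\pi x_j/2),\qquad\sigma_j=\pm1,\quad\delta=cn^{-1/2}.$$

For small $c$, H3 and H4 hold. Changing one sign gives a Kullback–Leibler divergence of at most $Cn\delta^2\le1$ between the samples. The squared distance between two quantile functions is $4\delta^2$ times the Hamming distance between their sign vectors. Assouad's lemma (Tsybakov (2009), Section 2.7) gives a risk of order at least $d\delta^2$, that is, $n^{-1/2}$. #
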